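# MEMORIZING NOISE MAKES CAUSE ONLY PREDICTION PERMANENT IN ATTENTION TRAINING, UP TO A SHARP SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An effect of the label carries information about the label noise, so a model that ignores the effect can lower its risk by using it. We ask whether ordinary training of attention can nevertheless ignore it forever. We study a two-token softmax attention model whose query and head are trained together, from zero, to zero training loss. When the cause is more strongly correlated with the label than the effect is, there is an explicit critical sample size $n^*$. Below $n^*$, training converges to the cause only predictor, which is robust to every bounded intervention on the effect. Above $n^*$, the effect re-enters the prediction, and with positional keys the limit is ordinary least squares. If tokens and positional encodings have squared norm of order $d$, cause only prediction is permanent for $d\ll n<n^*\asymp d^2$. The mechanism is memorization: fitting the label noise through the cause token keeps driving attention away from the effect. No symmetric convex penalty reproduces this behavior.

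## 1 INTRODUCTION

Predictors built on the causes of a label survive changes in the rest of the system. The established ways of learning them compare several environments (Peters et al., 2016; Arjovsky et al., 2019; Fan et al., 2024). The paper *Strong Correlations Induce Cause Only Predictions in Transformer Training* (Anonymous, n.d.) proposes that one environment can suffice. When the causal signal is the strongest, gradient descent moves attention to it and suppresses the effects of the label. That paper names the phenomenon Correlation Crowding-Out (CCO).

Its analysis trains the head and the gate in separate stages, and freezes the gate while the final fit is made. This sidesteps the main difficulty. Once the causal signal has been fitted, the residual is label noise, and an effect of the label is correlated with that noise. The gradient therefore keeps pointing toward the suppressed token. This leaves the central question open:

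*If nothing is frozen, penalized or stopped early, can attention converge to a predictor that uses only the cause?*

We show that it can, and we determine when. An overparameterized model has a second way to explain the noise, which is to memorize it. Memorization through the cause token increases that token's value weights, and softmax turns this growth into further suppression of the effect. Training becomes a race between memorizing the noise and predicting it. More data slows memorization, so the winner changes at a critical sample size, which we compute exactly.

### 1.1 Our Contribution

- We characterize permanent CCO under simultaneous training, apart from boundary cases (Theorem 1). Any positive correlation gap suffices, and no single causal coordinate needs to dominate.
- With positional keys, we show that the converged predictor jumps from the causal one to ordinary least squares at the threshold (Theorem 2).
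- We show that no symmetric convex penalty gives a cause only limit (Proposition 1).

## 2 RELATED WORK

**Spurious Correlations and Interpolation.** Memorization is usually regarded as harmful to invariance. It can strengthen reliance on spurious features (Sagawa et al., 2020), and interpolation can rule out invariance altogether (Wald et al., 2023). We use the signal-plus-nuisance data model of that literature and of benign overfitting (Bartlett et al., 2020), and find a regime with the opposite conclusion. Xu et al. (2024) obtain invariance from implicit bias, using batches drawn from different environments.

Two works anticipate parts of our picture. Zhang et al. (2024) show that late-fusion linear networks first learn the modality with the larger input–output correlation, and compute how long the other is delayed. They also observe in simulations that overfitting can make this bias permanent. Marty et al. (2026) argue from description length, with experimental support, that robust features can be preferred only within a window of sample sizes. Neither proves a threshold for the limit of gradient training.

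**Implicit Bias of Attention.** Our architecture is the single-query model of Ataee Tarzanagh et al. (2023). Varre et al. (2026) show that gradient flow polarizes a value–softmax model, though only partially under square loss. Vashisht & Ramaswamy (2026) show that faster query–key learning sharpens attention. Magen et al. (2024) and Sakamoto & Sato (2024) study benign overfitting when attention selects among signal and noise tokens. Here the competing token is useful: using it strictly improves the in-distribution risk.

We take the problem and the term "occupation" from Anonymous (n.d.), but use none of its theorems. As printed, its Condition 2(iii) cannot hold, since it requires $\frac34|x_1|>rB_x$ while $|x_1|\le B_x$ and $r\ge1$.

## 3 PERMANENT CCO: A RACE BETWEEN MEMORIZATION AND THE EFFECT

Let $\lambda$ be the squared norm of a positional encoding and $D$ that of the sample-specific part of a token. Our proof identifies three stages.

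**(I) Occupation.** The more strongly correlated token captures the attention, leaving a weight $q\asymp1/\lambda$ on the other.

**(II) Race.** Over times of order $\sqrt\lambda$, the effect branch learns to predict the noise while the cause branch starts to memorize it.

**(III) Lock-in or reopening.** Either $q$ falls to order $D/(\lambda n)$ and stays there, or the effect returns.

### 3.1 Why Permanent CCO Arises

Informally, $1/(\lambda q)$ tracks the squared norm of the cause token's value weights. Early in the race, memorization adds about $\sigma^2Dt^2/n$ to this norm by time $t$. The effect needs time of order $\sqrt\lambda$ to recover. The two balance at $n\asymp\lambda D$.

### 3.2 Interpolation Alone Doesn't Ensure Cause Only

On the same data, the minimum-norm linear interpolator predicts like ridge regression with a vanishing penalty, so it uses the effect. Proposition 1 shows that other symmetric convex penalties also fail to recover the causal predictor, however they are tuned.

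## 4 THEORETICAL ANALYSIS OF PERMANENT CROWDING-OUT

### 4.1 Problem Setup

#### 4.1.1 Data Generative Process

Let $(x,y,z)\in\mathbb R^k\times\mathbb R\times\mathbb R^{k'}$ have a fixed bounded law with nonsingular second-moment matrix. Assume
$$y=\beta\cdot x+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \mathbb E\epsilon^2=\sigma^2,\qquad g:=\mathbb E[\epsilon z]\ne0 .$$
The main example is the chain $x\to y\to z$, but $z$ may depend on $(x,y)$ in any way. The condition $g\neq0$ says that $z$ improves linear prediction.

We observe $n$ i.i.d. samples. Sample $i$ also carries nuisance vectors $\xi^i,\zeta^i$. All nuisance vectors, including those of a test input, are mutually orthogonal with squared norm $D>0$. This is the high-dimensional limit of independent Gaussian nuisance (Remark 1).

#### 4.1.2 Model Architecture

The two tokens have contents $c_1=(x,0,\xi)$ and $c_2=(0,z,\zeta)$. Their keys are $k_j=(\sqrt\lambda\,e_j,\ \chi c_j)$, where $e_1,e_2$ are orthonormal and $\chi\in[0,1]$ is fixed. The value $\chi=1$ gives ordinary content-dependent attention, and $\chi=0$ gives positional keys. With $\operatorname{sig}(a)=1/(1+e^{-a})$, the output is
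$$\hat y=\pi\, w\cdot c_1+(1-\pi)\,w\cdot c_2,\qquad \pi=\operatorname{sig}\big(v\cdot(k_1-k_2)\big).$$
Both $v$ and $w$ start at zero and follow gradient flow on $\mathcal L=\frac1{2n}\sum_i(\hat y^i-y^i)^2$.

Anonymous (n.d.) uses a squared head shared by the two tokens. Our head is linear and reads $x$ and $z$ in separate coordinates. The model therefore contains every linear predictor, and any suppression of $z$ is due to training.

Let $f_t(x,z)$ be the output at time $t\in[0,\infty]$ on a test input. Fix a centered ball $\mathcal B$ containing the support of $(x,z)$, and put
$$\operatorname{Err}(t)=\sup_{(x,z)\in\mathcal B}|f_t(x,z)-\beta\cdot x| .$$
We let $n\to\infty$ with $\lambda\to\infty$ and $\gamma:=D/n\to0$. We call CCO **permanent** if $\sup_{t\ge t_n}\operatorname{Err}(t)\to0$ for every sequence $t_n\to\infty$.

#### 4.1.3 Dominant-Token Condition and the Threshold

Put $m_x=|\mathbb E[xy]|$ and $m_z=|\mathbb E[zy]|$.

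**Condition 1.** $m_x>m_z$.

**Condition 2.** $\min_u\mathbb E(y-u\cdot z)^2\ge\sigma^2$.

Condition 2 is used only in Theorem 2. If each token is centered and whitened, Condition 1 says that $y$ has a larger multiple correlation with $x$ than with $z$, and it implies Condition 2. Every coordinate of $x$ may be less correlated with $y$ than $z$ is.

Under Condition 1, define
$$H(a)=m_x^2(a+e^a-1)-m_z^2(a+1-e^{-a}),\qquad j_0=\int_0^\infty\frac{1+e^{-a}}{2\sqrt{H(a)}}\,da,$$
$$\tilde g=\mathbb E[\epsilon(\beta\cdot x)z],\qquad \Gamma=\sqrt{|g|^2+\chi^2|\tilde g|^2},\qquad \omega=j_0\,g\cdot\mathbb E[zy]/\Gamma .$$
The function $\varphi(s)=\operatorname{sgn}(s-1)\sqrt{s-1-\log s}$ is a smooth increasing bijection from $(0,\infty)$ to $\mathbb R$. The critical sample size is
$$n^*=\kappa\lambda D,\qquad \kappa=\frac{\sigma^2|\beta|^2}{\Gamma^2\,\varphi^{-1}(\omega)} .$$

### 4.2 Main Result

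Let $\hat\beta_\gamma=(\frac1n\sum_ix^ix^{i\top}+\gamma I)^{-1}\frac1n\sum_ix^iy^i$. Then $\hat\beta_\gamma\cdot x$ is the test prediction of the minimum-norm interpolator that is shown only the cause token.

**Theorem 1 (Sharp threshold for permanent CCO).** *The flow converges to a point of zero training loss. Almost surely, the following hold.*

*(a) Under Condition 1, if $\limsup n/n^*<1$, then CCO is permanent. For some $c>0$, uniformly over $t\in[1,\infty]$,*
$$\operatorname{Err}(t)=O\big(e^{-ct}+1/\lambda+D/n+|\hat\beta_0-\beta|\big).$$
*At convergence, uniformly on $\mathcal B$, the attention on the effect is $\Theta(D/(\lambda n))$ and*
$$f_\infty(x,z)=\hat\beta_\gamma\cdot x+O\big(D/(\lambda n)\big).$$

*(b) Under Condition 1, if $\liminf n/n^*>1$, then CCO occurs but is not permanent. We have $\operatorname{Err}(t_n)\to0$ whenever $1\ll t_n\ll\sqrt\lambda$. However, there are $c>0$ and times $t_n\asymp\sqrt\lambda$ such that, for large $n$,*
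$$\sup_{\mathcal B}|f_{t_n}(x,z)-f_{t_n}(x,0)|\ge c .$$

*(c) If $m_x<m_z$, then CCO is not permanent. Whenever $1\ll t_n\ll\sqrt\lambda$, $f_{t_n}$ tends to the linear regression of $y$ on $z$ alone.*

For $\lambda=D=d$, part (a) covers $d\ll n\le(1-\delta)\kappa d^2$ for any fixed $\delta>0$. The trained model then matches, up to $O(1/n)$, an oracle that was told which token is the cause.

**Corollary 1 (Robust generalization).** *In case (a), simultaneously for all test laws with inputs in $\mathcal B$ and square-integrable labels, the root mean squared errors of $f_\infty$ and of $\beta\cdot x$ differ by $O_P(n^{-1/2}+D/n)$.*

This follows from (a), the triangle inequality, and $|\hat\beta_\gamma-\beta|=O_P(n^{-1/2}+\gamma)$.

**Theorem 2 (The limit above the threshold).** *Let $\chi=0$, assume Conditions 1 and 2, and let $\liminf n/n^*>1$. Almost surely, $f_\infty$ converges uniformly on $\mathcal B$ to the population least squares predictor based on $(x,z)$. Its coefficient on $z$ is nonzero.*

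**Proposition 1 (Convex penalties fail).** *Let $\hat\alpha\in\mathbb R^{k+k'}$ minimize $\Phi(\varrho(\alpha),\alpha)$, where $\varrho(\alpha)$ is the root mean squared training error of $\alpha\cdot(x,z)$. Suppose that $\Phi$ is real-valued, strictly increasing in its first argument, and convex and invariant under signed permutations in its second. It may depend on the data. There is $\delta>0$, depending only on the law, such that almost surely $|\hat\alpha-(\beta,0)|\ge\delta$ for all large $n$.*

This covers ridge, lasso, the elastic net, and the penalties that describe diagonal linear networks (Woodworth et al., 2020). It extends the least squares example of Anonymous (n.d.), and is related to the failure of lasso selection under correlated designs (Zhao & Yu, 2006).

## 5 FURTHER DISCUSSION

**When Does Attention Learn the Cause?** Strong correlation decides which token is selected, and memorization decides whether the selection lasts. The model does not detect causal direction, as part (c) shows. When the cause is the stronger token, robustness can be lost by collecting more data from the same environment. It can be restored by increasing $\lambda$, the effective learning rate of the positional logits.

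**Scope.** The results are asymptotic and concern two tokens and square loss. We do not treat the boundaries $m_x=m_z$ and $n/n^*\to1$. For $\chi>0$ above the threshold, we prove that the effect returns, but we do not identify the final predictor.

## 6 CONCLUSION

Unregularized joint training of attention can converge to the cause only predictor, even though the model can represent a predictor with lower in-distribution risk. This happens when the cause is the more strongly correlated token and the label noise is memorized quickly enough. The second requirement is exactly the sample size bound $n<\kappa\lambda D$.

## REFERENCES

Anonymous. Strong correlations induce cause only predictions in Transformer training. Manuscript under double-blind review, n.d.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

D. Ataee Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023.

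P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 2024.

R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, and G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.

T. Marty et al. A compression perspective on simplicity bias. arXiv:2603.25839, 2026.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction. *JRSS B*, 2016.

S. Sagawa, A. Raghunathan, P. W. Koh, and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

K. Sakamoto and I. Sato. Benign overfitting in token selection of attention mechanism. arXiv preprint, 2024.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

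R. Vashisht and H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.

Y. Wald, G. Yona, U. Shalit, and Y. Carmon. Malign overfitting: Interpolation can provably preclude invariance. *ICLR*, 2023.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

Y. Xu, Y. Gu, and C. Fang. The implicit bias of heterogeneity towards invariance. *NeurIPS*, 2024.

Y. Zhang, P. E. Latham, and A. Saxe. Understanding unimodal bias in multimodal deep linear networks. *ICML*, 2024.

P. Zhao and B. Yu. On model selection consistency of lasso. *JMLR*, 2006.

## A APPENDIX

### A.1 Preliminaries

We work on the probability-one event where all empirical moments of order at most three converge. Every conclusion holds once each subsequence has a further subsequence on which it holds. We may therefore assume
$$\nu_n:=n/(\lambda D)=1/(\lambda\gamma)\to\nu\in[0,\infty].$$
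Statements are for large $n$. Constants $C,c$ depend on the law and on $\mathcal B$. From Stage 2 on, they may also depend on $\nu$.

On $\mathbb R^n$ we use $\langle u,u'\rangle=u^\top u'/n$ and its norm $\|\cdot\|$. Products of vectors are entrywise, and $O(\cdot)$ and $o(\cdot)$ refer to the sup norm. Let $X,Z$ be the data matrices and $Y=[X,-Z]$. A star denotes the transpose divided by $n$, and $\Sigma=X^*X$.

Put $A_i=w\cdot c_1^i$ and $B_i=w\cdot c_2^i$. Write the logit of sample $i$ as $a+b_i$, where $a$ is the positional part. Set
$$\mathbf p=\operatorname{sig}(a+b),\qquad \mathbf q=1-\mathbf p,\qquad p=\operatorname{sig}(a),\qquad q=1-p,$$
$$r=y-\mathbf pA-\mathbf qB,\qquad h=r\,\mathbf p\mathbf q\,(A-B).$$
Let $V,U$ be the $x$ and $z$ blocks of $w$, and $v_s$ the $(x,z)$ block of $v$. Then $A=XV+u_1$, $B=ZU+u_2$ and $b=\chi Yv_s+u_3$, where the $u_j$ are the nuisance contributions. The flow reads
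$$\begin{gathered}\dot V=X^*(\mathbf pr),\qquad \dot U=Z^*(\mathbf qr),\qquad \dot v_s=\chi Y^*h,\qquad \dot a=2\lambda\langle h,1\rangle,\\ \dot u_1=\gamma\,\mathbf pr,\qquad \dot u_2=\gamma\,\mathbf qr,\qquad \dot u_3=2\chi^2\gamma h .\end{gathered}\tag{1}$$
The parameters stay orthogonal to the nuisance of a test input, so
$$f_t(x,z)=\pi\,V\cdot x+(1-\pi)\,U\cdot z,\qquad \pi=\operatorname{sig}\big(a+\chi v_s\cdot(x,-z)\big).$$

**Lemma 1.** *Let $\varsigma=|(\dot v,\dot w)|$. Then $\frac d{dt}\|r\|^2=-2\varsigma^2$, $\|r\|\le\|y\|e^{-\gamma t/2}$, and $\int_t^\infty\varsigma\le\sqrt{2/\gamma}\,\|r(t)\|$. In particular, the flow converges to a point of zero loss.*

*Proof.* This is the standard Polyak–Łojasiewicz argument. The first identity holds for any gradient flow. The nuisance block of $\dot w$ gives $\varsigma^2\ge\gamma\langle(\mathbf p^2+\mathbf q^2)r,r\rangle\ge\gamma\|r\|^2/2$, which yields the decay. It also gives $-\frac d{dt}\|r\|=\varsigma^2/\|r\|\ge\sqrt{\gamma/2}\,\varsigma$. □

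**The oracle flow.** Let $K=XX^*+\gamma I$ and $\Pi=X\Sigma^{-1}X^*$. Training on the cause token alone gives
$$r^\circ=e^{-Kt}y,\qquad A^\circ=y-r^\circ,\qquad V^\circ=(I-e^{-(\Sigma+\gamma)t})\hat\beta_\gamma .$$
We have $e^{-Kt}=e^{-\gamma t}(I-\Pi)+Xe^{-(\Sigma+\gamma)t}\Sigma^{-1}X^*$. Since the data are bounded,
$$\|e^{-Kt}\|_{\infty\to\infty}\le C,\qquad \|Ke^{-Kt}\|_{\infty\to\infty}\le C(\gamma e^{-\gamma t}+e^{-ct}).\tag{2}$$
The oracle's squared weight norm is
$$N(t)=2\int_0^t\langle r^\circ,A^\circ\rangle=\langle y,K^{-1}(I-e^{-Kt})^2y\rangle .$$
Both $\|\Pi y\|$ and $\|(I-\Pi)y\|$ have positive limits. With $t_\gamma=\min(t,1/\gamma)$, this gives
$$N(t)\asymp\min(t,1)^2+\gamma t_\gamma^2.\tag{3}$$

**The gate variables.** Let $\Psi(a)=2a+2\sinh a$, so that $\Psi'=1/(pq)$. Define
$$R=\Psi(a)/\lambda,\qquad J(t)=\int_0^tq .$$
If $R>0$ then $q\le2/(\lambda R)$, and $\lambda Rq\to1$ as $\lambda R\to\infty$. Also put
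$$W=(U,v_s),\qquad G=\big(Z^*r,\ \chi Y^*(rA)\big),\qquad \Lambda=\langle r,B+bA\rangle,$$
$$E=\|A-A^\circ\|_\infty+q\min(t,1).$$

**Lemma 2 (Reduction).** *There is $\theta_0\in(0,1)$ such that the following hold while $J(t)\le\theta_0$:*
$$A-A^\circ,\ B,\ b,\ W=O(J),\qquad r=r^\circ+O(E),\qquad \int_0^tE\le CJ\min(t,1),\tag{4}$$
$$\dot W=q\big(G+O(J+E)\big),\qquad \Lambda=G\cdot W+O(\gamma J),\tag{5}$$
$$\dot R=\dot N-2\Lambda+O(E+J^2\|r\|),\qquad |R-N|\le CJt_\gamma,\tag{6}$$
$$|V-V^\circ|\le C\int_0^te^{-c(t-s)}q(s)\,ds,\qquad \sup_{\mathcal B}|f_t-V\cdot x|\le Cq.\tag{7}$$

*Proof.* Suppose that $A-A^\circ$, $B$ and $b$ have sup norm at most 1 up to time $t$. Then $A,r=O(1)$ and $\mathbf q,h=O(q)$. Integrating (1) gives $B,b,W=O(J)$, $u_2,u_3=O(\gamma J)$ and $A=O(\min(t,1))$.

We have $\mathbf pr=y-A+e$, where $e=\mathbf q(A-B-r)=O(q)$. Since $\dot A=K(\mathbf pr)$,
$$A-A^\circ=\int_0^tKe^{-K(t-s)}e(s)\,ds .$$
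The kernel is bounded and integrable by (2). Hence $A-A^\circ=O(J)$ and $\int_0^t\|A-A^\circ\|_\infty\le CJ\min(t,1)$. For small $\theta_0$, the supposition therefore persists by continuity. The identity $r-r^\circ=A^\circ-A+\mathbf q(A-B)$ completes (4).

Next, $\mathbf q=q(1+O(J))$ and $h=q(rA+O(J+E))$. These give the first part of (5). The second follows from $u_2,u_3=O(\gamma J)$.

Taylor expansion gives $\mathbf p\mathbf q/(pq)=1-b+O(J(q+J))$. Therefore
$$\dot R=\frac{2\langle h,1\rangle}{pq}=2\langle r,A\rangle-2\Lambda+O\big(J(q+J)\|r\|\big).$$
Here $2\langle r,A\rangle=\dot N+O(E)$ and $Jq\le E$, which proves the first part of (6). For the second, integrate, using $|\Lambda|\le CJ\|r\|$ and $\int_0^t\|r\|\le Ct_\gamma$.

Finally, (1) gives $X^*u_1=\gamma V$, so $\dot V=X^*y-(\Sigma+\gamma)V+X^*e$. This proves the first part of (7). The second follows from the formula for $f_t$. □

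### A.2 Proof of Theorem 1

We treat the three stages of Section 3 in order. Condition 1 is assumed unless stated otherwise.

#### A.2.1 Stage 1: Occupation

Let $G_0=(\mathbb E[zy],0,0)$.

**Lemma 3.** *(i) For every $M$, the following holds for all sufficiently large $T$. Suppose $t\ge T/\sqrt\lambda$ and $J(t)\le M/\sqrt\lambda$. Suppose also that $t_\gamma\le\sqrt\lambda/T$ or $t_\gamma\ge T\nu_n\sqrt\lambda$. Then, with $C$ independent of $M$, $T$ and $\nu$,*
$$N/2\le R\le2N,\qquad q\le\frac{C}{\lambda\,(\min(t,1)^2+\gamma t_\gamma^2)}.\tag{8}$$

*(ii) If $\lambda^{-1/2}\ll t_n\ll\lambda^{1/2}$, then $\sqrt\lambda J(t_n)\to j_0$ and $\sqrt\lambda W(t_n)\to j_0G_0$.*

*Proof.* (i) By (6), $|R-N|\le CMt_\gamma/\sqrt\lambda$. The factor $t_\gamma/\sqrt\lambda$ is at most:

- $t^2/T$, when $T/\sqrt\lambda\le t\le1$;
- $1/T$, when $t_\gamma\le\sqrt\lambda/T$;
- $\gamma t_\gamma^2/T$, when $t_\gamma\ge T\nu_n\sqrt\lambda$.

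Comparison with (3) gives (8).

(ii) Fix $T$ and let $t=s/\sqrt\lambda$ with $s\le T$. Then $J\le t$, and Lemma 2 gives $r=y+O(t)$ and $b=O(t)$. From (1),
$$A=(t-J)Ky+O(t^2),\qquad B=J(ZZ^*+\gamma)y+O(t^2),\qquad \dot R=2\langle y,A-B\rangle+O(t^2).$$
The weight $q$ is a Lipschitz function of $\lambda R$. By Grönwall's inequality, $(\lambda R,\sqrt\lambda J)$ converges uniformly on $s\le T$ to the solution of
$$\psi'=2m_x^2(s-j)-2m_z^2j,\qquad j'=q,\qquad \psi=\Psi(a),\qquad \psi(0)=j(0)=0 .$$
For this solution, $\psi''=2(m_x^2p-m_z^2q)\ge m_x^2-m_z^2$ while $a\ge0$. Hence $a$ increases to infinity. Multiplying by $\psi'=a'/(pq)$ and integrating gives $\psi'^2=4H(a)$. Consequently
$$j(\infty)=\int_0^\infty\frac{q\,da}{2pq\sqrt{H(a)}}=j_0 .$$
On $s\le T$ we have $G=G_0+o(1)$, so (5) gives $\sqrt\lambda W(T/\sqrt\lambda)\to j(T)G_0$.

Now apply (i) with $M=j_0+1$. On $[T/\sqrt\lambda,\sqrt\lambda/T]$, as long as $\sqrt\lambda J\le M$, the increase of $\sqrt\lambda J$ is at most $C/T$. For large $T$, the level $M$ is therefore not reached. By (5), $\sqrt\lambda W$ also changes by at most $C/T$. Let $T\to\infty$. □

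By (7) and (8), $\operatorname{Err}(t_n)\to0$ whenever $1\ll t_n\ll\sqrt\lambda$. This is the first claim of (b). So far we have used only the second moments and boundedness of the law, and not its causal structure. Exchanging the two tokens therefore proves (c).

#### A.2.2 Stage 2: The Race

In this stage $\nu\in(0,\infty]$. Put $t_0=\lambda^{1/4}$. Consider, for as long as $\bar R>0$, the system
$$\bar J'=\frac1{\bar R},\qquad \bar R'=\frac{2\sigma^2\tau}{\nu}-2\omega\Gamma-2\Gamma^2(\bar J-j_0),\qquad \bar J(0)=j_0,\quad \bar R(0)=|\beta|^2.\tag{9}$$

**Lemma 4.** *If the solution exists on $[0,\tau_1]$, then $(\sqrt\lambda J,R)(t)-(\bar J,\bar R)(t/\sqrt\lambda)\to0$ uniformly on $[t_0,\tau_1\sqrt\lambda]$.*

*Proof.* Write $t=\tau\sqrt\lambda$. On this interval $t\to\infty$ and $\gamma t\to0$. Hence, uniformly,
$$r^\circ=\epsilon+o(1),\qquad A^\circ=X\beta+o(1),\qquad N=|\beta|^2+\sigma^2\tau^2/\nu+o(1).\tag{10}$$
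Lemma 3 and (6) give the correct initial values at $t_0$.

Stop when $\sqrt\lambda J$ reaches $\bar J(\tau_1)+1$ or $R$ falls to $\frac12\min_{[0,\tau_1]}\bar R$. Before then, $q=(1+o(1))/(\lambda R)$ and $E=o(1)$. Since $\mathbb E[\epsilon\mid x]=0$, (4) and (10) give
$$G=G_1+o(1),\qquad G_1:=(g,0,-\chi\tilde g),\qquad |G_1|=\Gamma .$$
By (5) and Lemma 3(ii), $\sqrt\lambda W=j_0G_0+(\sqrt\lambda J-j_0)G_1+o(1)$. Therefore
$$\sqrt\lambda\Lambda=\omega\Gamma+\Gamma^2(\sqrt\lambda J-j_0)+o(1).$$
The error term in (6) integrates to $o(1)$. Thus $(\sqrt\lambda J,R)$ satisfies the integral form of (9) up to $o(1)$. Grönwall's inequality gives convergence and shows that the stopping time is not reached. □

**Lemma 5.** *If $\nu<\kappa$, the solution of (9) is global and $\bar J(\infty)<\infty$. If $\nu>\kappa$, there is a finite $\tau_b$ such that $\bar R\to0$ and $\bar J\to\infty$ as $\tau\uparrow\tau_b$.*

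*Proof.* First let $\nu<\infty$. Put $S=\sigma^2\bar R/(\nu\Gamma^2)$ and use the time variable $\sigma^2\tau/(\nu\Gamma)$. Then
$$S''=2(1-1/S),\qquad S'(0)=-2\omega,\qquad S(0)=\sigma^2|\beta|^2/(\nu\Gamma^2).$$
Let $\Theta=S'/2+\varphi(S)$. Since $2\varphi\varphi'=1-1/S$, we have $\Theta'=2\varphi'(S)\Theta$. So $\Theta$ keeps its sign and $|\Theta|$ is nondecreasing. Its initial value $\Theta_0=\varphi(S(0))-\omega$ has the sign of $\kappa-\nu$.

If $\Theta_0>0$, then $S'\ge\Theta_0$ whenever $\varphi(S)\le\Theta_0/2$. Hence $S$ is bounded away from zero and eventually stays above $\varphi^{-1}(\Theta_0/2)>1$. From then on $c\le S''\le2$, so the solution is global and $1/S$ is integrable.

If $\Theta_0<0$, then $S'\le\Theta_0$ whenever $\varphi(S)\ge\Theta_0/2$. Hence $S$ eventually stays below $\varphi^{-1}(\Theta_0/2)<1$. From then on $S''\le-c$, so $S$ reaches zero in finite time. The quantity $S'^2/4-\varphi(S)^2$ is conserved, so $|S'|\to\infty$. By (9), $\bar J\to\infty$.

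If $\nu=\infty$, then $\bar R''=-2\Gamma^2/\bar R$, and $\bar R'^2+4\Gamma^2\log\bar R$ is conserved. Thus $\bar R$ is bounded above and $\bar R''\le-c$. The same conclusion follows. □

#### A.2.3 Stage 3: Lock-in or Reopening

*Proof of Theorem 1(a).* Here $\nu<\kappa$. Put $t_\infty=20\gamma^{-1}\log\lambda$. We first show that $\sqrt\lambda J(t_\infty)$ is bounded.

If $\nu=0$, take $M=j_0+1$. The two ranges of $t_\gamma$ in Lemma 3(i) then cover all times. By Lemma 3(ii), $\sqrt\lambda J(1)\to j_0$. As long as $\sqrt\lambda J\le M$ and $t\le t_\infty$, (8) gives
$$\sqrt\lambda\int_1^tq\le C\sqrt{\nu_n}+C\lambda^{-1/2}\log\lambda\to0 .$$

If $\nu>0$, take $M=\bar J(\infty)+1$, a large $T$, and $\tau_1=2T\nu$. Lemma 4 gives $\sqrt\lambda J(\tau_1\sqrt\lambda)\le M-1+o(1)$. At later times $t_\gamma\ge T\nu_n\sqrt\lambda$. As long as $\sqrt\lambda J\le M$ and $t\le t_\infty$, (8) gives
$$\sqrt\lambda\int_{\tau_1\sqrt\lambda}^tq\le C\nu_n/\tau_1+C\lambda^{-1/2}\log\lambda\le C/T+o(1)<\tfrac12 .$$

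In both cases the level $M$ is not reached by time $t_\infty$. Lemmas 3 and 4 now give $q=O(1/\lambda)$ on $[1,t_\infty]$. On $[1/\gamma,t_\infty]$ they give $R\asymp1/\gamma$, so $q\asymp\gamma/\lambda$.

Insert these bounds in (7), and use $|V^\circ-\beta|\le C(e^{-ct}+\gamma)+|\hat\beta_0-\beta|$. This proves the bound on $\operatorname{Err}$ up to time $t_\infty$. Since $\gamma/\lambda\ge c\lambda^{-2}$ and $e^{-c(t_\infty-1/\gamma)}=o(\lambda^{-2})$, it also gives $f_{t_\infty}=\hat\beta_\gamma\cdot x+O(\gamma/\lambda)$.

After $t_\infty$, Lemma 1 and $1/\gamma\le C\lambda$ bound the remaining path length by $C\lambda^{-19/2}$. Hence $a$, $V$ and $W$ move by $O(\lambda^{-9})$, and all these estimates extend to $t=\infty$. Since $v_s$ is bounded, the attention $1-\pi$ is of order $q$ on $\mathcal B$. □

*Proof of Theorem 1(b).* Here $\nu>\kappa$. Put $t_2=(\tau_b+1)\sqrt\lambda$. We will fix a small $\theta\le\theta_0$ and a large $M$. The constants $C$ below depend on neither.

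**Step 1: the gate is pushed open.** Consider times $t\in[t_0,t_2]$ with $J(t)\le\theta$. The estimates (10) hold on this interval. With (4), they give $r=\epsilon+qX\beta+O(\theta)$, and so
$$\|r\|^2=\sigma^2+q^2\,\mathbb E(\beta\cdot x)^2+O(\theta).$$
The loss is nonincreasing and $\|r(t_0)\|^2=\sigma^2+o(1)$. Therefore $q\le C\sqrt\theta$, and in particular $R>0$. Now (5) and Lemma 3(ii) give
$$\dot W=q\big(G_1+O(\sqrt\theta)\big),\qquad \Lambda=\Gamma^2J+O(\sqrt\theta J+\lambda^{-1/2}).\tag{11}$$
Also $\dot N\le C(e^{-ct}+\gamma t)\le C\lambda^{-1/2}$. For small $\theta$ and large $M$, (6) therefore gives $\dot R\le-\Gamma^2J+CE$ whenever $J\ge M/\sqrt\lambda$.

By Lemmas 4 and 5, there is $t_1=\tau_1\sqrt\lambda$, with $0<\tau_1<\tau_b$, such that $M/\sqrt\lambda\le J(t_1)=o(1)$ and $R(t_1)\le C$. Integrate the last inequality, using (4) and $R>0$. For $t_1\le s\le t\le t_2$ with $J(t)\le\theta$, we obtain
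$$\Gamma^2(t-s)J(s)\le R(s)+C\theta.\tag{12}$$
Taking $s=t_1$ gives $t-t_1\le C\sqrt\lambda/M<\sqrt\lambda$. Hence $J$ reaches $\theta$ at some time $t_3\in(t_1,t_2)$.

**Step 2: the loss drops.** The passage of $J$ from $\theta/4$ to $\theta/2$ takes time at most $t_2$. It therefore contains a time $s$ with $q(s)\ge\theta/(4t_2)$. At that time $R(s)\le2/(\lambda q(s))=o(1)$, so (12) gives $t_3-s\le C$.

By (11), $|W(t_3)-W(s)|\ge\Gamma\theta/4$. Lemma 1 and the Cauchy–Schwarz inequality now give a constant $c_0>0$ with
$$\|r(t_3)\|^2\le\|r(s)\|^2-\frac{2|W(t_3)-W(s)|^2}{t_3-s}\le\sigma^2-c_0.\tag{13}$$

**Step 3: the drop is due to $z$.** Since $\gamma t_3\to0$, the nuisance terms $u_1,u_2,u_3$ are $o(1)$ at time $t_3$. So $f_{t_3}$, evaluated at the points $(x^i,z^i)$, has mean squared error at most $\sigma^2-c_0+o(1)$.

The function $f_{t_3}(\cdot,0)$ belongs to the family
$$\{x\mapsto\operatorname{sig}(a+u\cdot x)\,V\cdot x:\ a\in[-\infty,\infty],\ |u|,|V|\le C\},$$
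which is compact in the sup norm on the support. The uniform law of large numbers and $\mathbb E[\epsilon\mid x]=0$ show that, almost surely, every member has empirical mean squared error at least $\sigma^2-o(1)$. The triangle inequality gives the claim with $t_n=t_3$. □

### A.3 Proof of Theorem 2

Now $\chi=0$, so $\mathbf p=p$ and $\mathbf q=q$. Let $\mathbf S=[X,Z]$, let $P$ project onto its range, and put $y_\perp=(I-P)y$. Nonsingularity gives $\|y_\perp\|\ge c$ and $\mathbf S^*\mathbf S\succeq cI$.

The predictor $f_t$ is linear, with coefficient vector $\alpha=(pV,qU)$, and $\hat y=\mathbf S\alpha+pu_1+qu_2$. By Lemma 1, $\|\hat y\|$, $\|u_1\|$ and $\|u_2\|$ are at most $2\|y\|$. Hence $|\alpha|\le C$ at all times.

**Step 1: $|V|+|U|\le C\gamma^{-1/3}$.** Put $Q=|U|^2+a/\lambda$. By (1),
$$\dot Q=2q\langle r,ZU\rangle+2pq\langle r,A-B\rangle=2q\langle r,\hat y-u_2\rangle\le Cq\|r\| .$$
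Suppose $Q\ge1$. If $|U|^2\ge Q/2$, use $q\le|\alpha|/|U|$. Otherwise $a\ge\lambda Q/2$, and we use $q\le e^{-a}$. In both cases $q\le CQ^{-1/2}$.

Thus $\frac d{dt}Q^{3/2}\le C\|r\|$ whenever $Q\ge1$, and Lemma 1 gives $Q\le C\gamma^{-2/3}$. If $a\ge0$ then $|U|^2\le Q$, and if $a<0$ then $|U|\le2|\alpha|$. The argument for $V$ is symmetric.

**Step 2: the orthogonal component.** By (1),
$$pq\|Pr\|\le C\varsigma,\qquad pq|\langle r,A-B\rangle|=|\dot a|/(2\lambda)\le\varsigma.\tag{14}$$
Project the equations for $u_1,u_2$ by $I-P$. The result is a linear system, whose solution is $(I-P)u_j=\mu_jy_\perp$ and $(I-P)r=\rho y_\perp$, with
$$\rho=1-p\mu_1-q\mu_2,\qquad \dot\mu_1=\gamma p\rho,\qquad \dot\mu_2=\gamma q\rho .$$
Put $\delta=\mu_1-\mu_2$, so that $\rho\delta\|y_\perp\|^2=\langle r-Pr,A-B\rangle$. Step 1 and (14) give $pq|\rho\delta|\le C\gamma^{-1/3}\varsigma$. By Lemma 1,
$$\gamma\int_0^\infty|\rho|\le C,\qquad \gamma\int_0^\infty pq|\rho\delta|\le C\gamma^{1/6}.\tag{15}$$

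**Step 3: the drop (13) is never undone.** Define
$$\rho_*=(1-\max(\mu_1,\mu_2))_+,\qquad F=\|r\|^2-\rho_*^2\|y_\perp\|^2 .$$
Whenever $\rho_*>0$ we have $\rho\ge\rho_*$. Hence $F\ge\|Pr\|^2$ at all times. We show that $F$ is almost nonincreasing.

Where $\rho_*>0$, we have almost everywhere $-2\dot\rho_*=\gamma\rho+\frac d{dt}|\delta|$. Since $2(p^2+q^2)=1+(p-q)^2$, the proof of Lemma 1 also gives
$$\tfrac d{dt}\|r\|^2\le-\gamma\big(1+(p-q)^2\big)\rho\rho_*\|y_\perp\|^2 .$$
Therefore
$$\dot F\le\|y_\perp\|^2\rho_*\Big[\tfrac d{dt}|\delta|-\gamma\rho(p-q)^2\Big].$$
This also holds where $\rho_*=0$.

Since $\dot\delta=\gamma\rho(p-q)$ and $|p-q|-(p-q)^2\le4pq$, the bracket is at most $4\gamma pq\rho$ where $\rho_*>0$. Put $\vartheta=\gamma^{1/12}$. Use this bound when $|\delta|>\vartheta$, and the bound $\frac d{dt}|\delta|$ otherwise. Almost everywhere,
$$\dot F\le\|y_\perp\|^2\rho_*\Big[\tfrac d{dt}\min(|\delta|,\vartheta)+4\gamma pq|\rho\delta|/\vartheta\Big].$$
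By (15), $\rho_*$ is bounded and has bounded total variation. Integrate the first term by parts and apply (15) to the second. This gives
$$F(t)\le F(s)+C\gamma^{1/12}\qquad\text{for all }s\le t .$$
At the time $t_3$ of (13), $\rho_*=1-o(1)$, because $\gamma t_3\to0$. With $\Delta=\sigma^2-\|y_\perp\|^2$, we obtain
$$\|Pr(t)\|^2\le\Delta-c_0+o(1)\qquad\text{for all }t\ge t_3.\tag{16}$$

**Step 4: identification of the limit.** Let $\alpha_{\rm LS}$ be the empirical least squares coefficient, and put $\mathcal I(t)=\gamma\int_0^t\|Pr\|$. We have $\|Pu_j\|\le\mathcal I$ for $j=1,2$. Hence
$$\|\mathbf S(\alpha_{\rm LS}-\alpha)\|\le\|Pr\|+\mathcal I.\tag{17}$$
By Condition 2 and the definition of $\sigma^2$, every $\alpha'$ whose $x$ block or $z$ block vanishes satisfies $\|\mathbf S(\alpha_{\rm LS}-\alpha')\|^2\ge\Delta-o(1)$. Compare this with (16) and (17). There is $c_1>0$ such that both blocks of $\alpha$ have norm at least $c_1$, whenever $t\ge t_3$ and $\mathcal I(t)\le c_1$.

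At such times Step 1 gives $pq\ge c\gamma^{1/3}$. Then (14) and Lemma 1 give
$$\mathcal I(t)\le\mathcal I(t_3)+C\gamma^{2/3}\int_0^\infty\varsigma\le C\gamma t_3+C\gamma^{1/6}=o(1).$$
So $\mathcal I$ never reaches $c_1$, and $\mathcal I(\infty)=o(1)$. Since $r(\infty)=0$, (17) gives $\alpha(\infty)=\alpha_{\rm LS}+o(1)$.

Finally, $\alpha_{\rm LS}$ tends to the population coefficient. If its $z$ block were zero, that coefficient would be $(\beta,0)$, and the normal equations would force $g=0$. □

### A.4 Proof of Proposition 1

Choose $l,m$ with $\beta_l\ne0$ and $g_m\ne0$. Let $\mathcal T$ be the signed permutation that exchanges coordinate $l$ of the $x$ block with coordinate $m$ of the $z$ block, with sign $\operatorname{sgn}(\beta_lg_m)$. At $\alpha=(\beta,0)$,
$$\langle y-\mathbf S\alpha,\ \mathbf S(\mathcal T\alpha-\alpha)\rangle\to|\beta_lg_m|>0 .$$
The left side is quadratic in $\alpha$ with convergent coefficients. It is therefore positive on a fixed ball around $(\beta,0)$ for large $n$.

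From any $\alpha$ in this ball, a small step toward $\mathcal T\alpha$ gives a point $\alpha'$ with $\varrho(\alpha')<\varrho(\alpha)$. Monotonicity, followed by convexity and invariance, gives
$$\Phi(\varrho(\alpha'),\alpha')<\Phi(\varrho(\alpha),\alpha')\le\Phi(\varrho(\alpha),\alpha).$$
So no point of the ball is a minimizer. □

### A.5 Gradient Descent and Gaussian Nuisance

**Remark 1.** For fixed $n$, $\lambda$ and $D$, consider gradient descent with constant step $\eta$ and independent nuisance vectors drawn from $\mathcal N(0,\frac DmI_m)$. As $\eta\to0$ and $m\to\infty$, its predictions converge in probability to those of our flow, uniformly over $t\in[0,\infty]$.

Indeed, the dynamics depend on the nuisance only through its Gram matrix, which tends to $DI$. On bounded time intervals the claim is the usual convergence of Euler's method. Near the limit point, $\mathcal L$ is smooth and $|\nabla\mathcal L|^2\ge\gamma\mathcal L/2$. For small $\eta$, the descent lemma gives $\sqrt{\mathcal L_j}-\sqrt{\mathcal L_{j+1}}\ge c\sqrt\gamma\,\eta|\nabla\mathcal L_j|$. The remaining path length is thus at most $C\sqrt{\mathcal L_j/\gamma}$, which controls all later times. Fresh nuisance changes each value and logit by a centered Gaussian whose variance tends to zero.

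The theorems therefore carry over, with probability tending to one, to simultaneous gradient descent with Gaussian nuisance, provided $\eta_n$ is small enough and $m_n$ is large enough.
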